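# Crowdsourcing with Arbitrary Adversaries via Repeated Medians

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleindessner & Awasthi (2018) proved that the error probabilities of all workers in a crowd can be estimated without ground truth even if almost half of the workers collude. From pairwise agreement probabilities known up to $\beta$, they obtain estimates with error $O(\beta^{1/4})$. We give a short, elementary proof of their theorem. Our estimator is a single formula: the known three-worker estimate, followed by a median over each of its two reference workers. It has no parameters, and its analysis consists of one inequality and a counting argument. The same proof improves the error to the optimal order $O(\beta)$.

## 1. Introduction

When labels are collected from a crowd, the true answers are usually unavailable, so the quality of a worker has to be judged by comparison with other workers. The classical framework for this is due to Dawid & Skene (1979). In its symmetric version, the one-coin model, each worker errs independently with a probability that is the same on all tasks.

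Kleindessner & Awasthi (2018) showed that only $\frac n2+2$ of the $n$ workers have to behave in this way. The others may choose on which tasks to err, and they may coordinate their choices. The original proof studies a system of quadratic equations whose unknowns are all error probabilities and all pairwise covariances. It builds candidate solutions from triples of workers, bounds the error of a candidate built from a good triple, and tests candidates against that bound. A separate stability theorem shows that every candidate passing the test is close to the truth. The two perturbation analyses take several pages, and each loses a square root.

In this paper we show that there is no need to find a good triple or to test a candidate. Two nested medians remove the influence of the bad triples. The covariances, the system of equations and the stability theorem then drop out of the argument. The complete proof is in Section 4.1 and uses no external result.

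## 2. Setup and problem formulation

We work in the model of Kleindessner & Awasthi (2018). A task $x$ and its label $y\in\{-1,+1\}$ are drawn from a distribution $D$. Worker $w_j$, $j\in[n]=\{1,\dots,n\}$, gives a possibly random response $w_j(x)\in\{-1,+1\}$. Conditionally on $(x,y)$, the responses of any two different workers are independent. We write

$$\varepsilon_j(x,y):=\Pr[w_j(x)\ne y\mid (x,y)],\qquad \varepsilon_j:=\mathbb E_{(x,y)\sim D}[\varepsilon_j(x,y)].$$

Worker $w_j$ *follows the one-coin model* if the function $\varepsilon_j(x,y)$ is constant. For the other workers this function is unrestricted. For instance, they can collude perfectly by all reporting the same function of $x$.

**Assumption A.** There are $\gamma<\frac12$ and an unknown set $L\subseteq[n]$ with $|L|>\frac n2+1$ such that every $w_j$, $j\in L$, follows the one-coin model and has $\varepsilon_j\le\gamma$.

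We call the workers in $L$ *reliable*. The original hypothesis $|L|\ge\frac n2+2$ implies ours. The two agree for even $n$, and for odd $n$ ours allows one more adversary.

The input consists of numbers $p_{jk}=p_{kj}$ with

$$\big|\Pr[w_j(x)=w_k(x)]-p_{jk}\big|\le\beta,\qquad j\ne k. \tag{1}$$

The goal is to estimate $\varepsilon_i$ for every $i\in[n]$, including the adversaries.

## 3. General outline of our approach

We change variables to

$$\theta_j:=1-2\varepsilon_j\in[-1,1],\qquad r_{jk}:=2p_{jk}-1 .$$

We will see that $r_{jk}\approx\theta_j\theta_k$ as soon as one of $w_j$, $w_k$ is reliable. Two reliable workers $w_j$, $w_k$ can therefore evaluate any third worker $w_i$ by means of the three-worker estimate (Joglekar et al., 2013; Bonald & Combes, 2017)

$$t_{ijk}:=\operatorname{sign}(r_{ij})\sqrt{\frac{r_{ij}\,r_{ik}}{r_{jk}}}. \tag{2}$$

We set $t_{ijk}:=0$ if the fraction is negative or undefined.

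We do not know which pairs $(j,k)$ are reliable, and they may be only about a quarter of all pairs. However, most $j$ are reliable, and for each of them so are most $k$. The repeated median of Siegel (1982) is designed for this situation. We define

$$\hat\theta_i:=\operatorname*{med}_{j\ne i}\ \operatorname*{med}_{k\ne i,j}\ t_{ijk},\qquad \hat\varepsilon_i:=\frac{1-\hat\theta_i}{2}\ \text{ clipped to }[0,1], \tag{3}$$

where the median of $N$ numbers is the $\lceil N/2\rceil$-th smallest of them.

**Main result.** *Suppose that Assumption A holds and that (1) holds for some $\beta\ge0$. Then the estimates (3) satisfy*

$$|\varepsilon_i-\hat\varepsilon_i|\le\frac{4\beta}{(1-2\gamma)^2},\qquad i\in[n]. \tag{4}$$

The error is also at most $1$, and $\min\{1,b\}\le b^{1/4}$ for all $b\ge0$. Hence (4) implies

$$|\varepsilon_i-\hat\varepsilon_i|\le C(\gamma)\,\beta^{1/4}\qquad\text{with}\qquad C(\gamma)=\sqrt{2/(1-2\gamma)} .$$

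This is the main result of Kleindessner & Awasthi (2018), without their requirement that $\beta$ be small.

## 4. Details and analysis

Throughout, let $a:=1-2\gamma\in(0,1]$ and $s:=2\beta/a^2$. Note that $\theta_j\ge a$ for $j\in L$.

### 4.1. Proof of the main result

Fix $i\in[n]$. We have to show that $|\varepsilon_i-\hat\varepsilon_i|\le2s$. This is trivial if $s>\frac12$, so assume $s\le\frac12$.

**Step 1: agreement with a reliable worker factorizes.** Let $j\neq k$. By $y^2=1$ and conditional independence,

$$2\Pr[w_j(x)=w_k(x)]-1=\mathbb E\big[yw_j(x)\cdot yw_k(x)\big]=\mathbb E\big[(1-2\varepsilon_j(x,y))(1-2\varepsilon_k(x,y))\big]. \tag{5}$$

If $j\in L$, the first factor on the right is the constant $\theta_j$, so the expectation equals $\theta_j\theta_k$. Thus (1) gives

$$|r_{jk}-\theta_j\theta_k|\le2\beta,\qquad j\in L,\ k\in[n]\setminus\{j\}. \tag{6}$$

**Step 2: two reliable workers give a good estimate.** Let $j,k\in L\setminus\{i\}$ be distinct, and set

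$$u:=\frac{r_{ij}}{\theta_j},\qquad v:=\frac{r_{ik}}{\theta_k},\qquad z:=\frac{r_{jk}}{\theta_j\theta_k}.$$

By (6), each of $|u-\theta_i|$, $|v-\theta_i|$ and $|z-1|$ is at most $s$. In particular, $z\ge\frac12$. The positive factors $\theta_j$, $\theta_k$ cancel in (2), so $t_{ijk}=g/\sqrt z$, where $g=\operatorname{sign}(u)\sqrt{uv}$ if $uv>0$ and $g=0$ otherwise. In both cases $g$ lies between $u$ and $v$, and hence $|g-\theta_i|\le s$. Using $|\theta_i|\le 1$ and $|1-\sqrt z|\le|1-z|\le s$, we obtain

$$|t_{ijk}-\theta_i|\le\frac{|g-\theta_i|+|\theta_i|\,|1-\sqrt z|}{\sqrt z}\le\frac{2s}{\sqrt z}\le4s. \tag{7}$$

**Step 3: the medians preserve this bound.** An interval that contains more than half of the entries of a list contains its median. Indeed, at least half of the entries are $\le$ the median and at least half are $\ge$ it, so the interval contains an entry of each kind.

We apply this twice to $I:=[\theta_i-4s,\theta_i+4s]$. For $j\in L\setminus\{i\}$, the inner median in (3) is taken over $n-2$ numbers. By (7), at least $|L|-2>\frac{n-2}{2}$ of them lie in $I$, so this median lies in $I$. Consequently, at least $|L|-1>\frac{n-1}2$ of the $n-1$ inner medians lie in $I$, and so $\hat\theta_i\in I$. Clipping cannot increase the distance to $\varepsilon_i\in[0,1]$, and therefore

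$$|\varepsilon_i-\hat\varepsilon_i|\le\tfrac12|\theta_i-\hat\theta_i|\le2s. \qquad\square$$

### 4.2. Covariances, number of tasks and optimality

The statements in this subsection are not needed for the main result.

The original approach also estimates the covariances $c_{jk}:=\operatorname{Cov}[\varepsilon_j(x,y),\varepsilon_k(x,y)]$. We can read these off afterwards.

**Corollary 1.** *Under the hypotheses of the main result, $\hat c_{jk}:=\frac14\big(r_{jk}-(1-2\hat\varepsilon_j)(1-2\hat\varepsilon_k)\big)$ satisfies $|c_{jk}-\hat c_{jk}|\le5\beta/a^2$ for all $j\ne k$.*

*Proof.* The right-hand side of (5) equals $\theta_j\theta_k+4c_{jk}$ and is within $2\beta$ of $r_{jk}$. Each $1-2\hat\varepsilon_l$ lies in $[-1,1]$ and, by (4), within $8\beta/a^2$ of $\theta_l$. Hence $4|c_{jk}-\hat c_{jk}|\le2\beta+16\beta/a^2\le 20\beta/a^2$. $\square$

The same expression for (5) shows that (6) only requires $c_{jk}=0$ for $j\in L$ and $k\ne j$. Our results therefore also hold when this condition replaces the one-coin model in Assumption A, as in footnote 2 of Kleindessner & Awasthi (2018).

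Next, suppose that $m$ i.i.d. tasks are assigned to workers according to a scheme fixed in advance, and that workers use fresh randomness on each task. Let $p_{jk}$ be the fraction of their common tasks on which $w_j$ and $w_k$ agree.

**Corollary 2.** *Let $\rho,\delta\in(0,1)$ and suppose that Assumption A holds. If every two workers have at least*

$$q:=\frac{8\ln(n^2/\delta)}{(1-2\gamma)^4\rho^2}$$

*tasks in common, then $\max_i|\varepsilon_i-\hat\varepsilon_i|\le\rho$ with probability at least $1-\delta$.*

*Proof.* The average of $N$ i.i.d. Bernoulli variables deviates from its mean by more than $\beta$ with probability at most $2e^{-2N\beta^2}$ (Hoeffding, 1963). For $\beta=a^2\rho/4$ and $N\ge q$, this is at most $2\delta/n^2$. A union bound over the fewer than $n^2/2$ pairs gives (1) with probability at least $1-\delta$. Now apply (4). $\square$

Finally, up to an absolute constant, the bound (4) is optimal in both $\beta$ and $\gamma$. The proof is in Appendix A.

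**Proposition 1.** *Let $n\ge3$ and $0<\beta\le\min\{a^2/4,\,(1-a^2)/2\}$. For every estimator that is a function of $(p_{jk})$, there are workers satisfying Assumption A and an input satisfying (1) for which its estimate of $\varepsilon_1$ has error at least $\beta/(6a^2)$.*

### 4.3. Algorithm

Algorithm 1 summarizes the estimator. It is deterministic and needs neither $\gamma$ nor $\beta$.

> **Algorithm 1**
>
> **Input:** estimates $p_{jk}$, $j\ne k$, of the agreement probabilities
>
> **Output:** estimates $\hat\varepsilon_1,\dots,\hat\varepsilon_n$ of the error probabilities
>
> 1. Set $r_{jk}=2p_{jk}-1$ for all $j\ne k$.
> 2. For $i\in[n]$, set $\hat\theta_i=\operatorname{med}_{j\ne i}\operatorname{med}_{k\ne i,j}t_{ijk}$, with $t_{ijk}$ as in (2).
> 3. For $i\in[n]$, return $\hat\varepsilon_i=\min\{1,\max\{0,(1-\hat\theta_i)/2\}\}$.

A median can be found in linear time (Blum et al., 1973), so the algorithm takes $O(n^3)$ operations. Given the $p_{jk}$, the original algorithm takes $O(n^5)$ operations if it tries all triples. Its randomized version is faster, taking $O(n^2\ln(1/\delta))$ operations for failure probability $\delta$. The direct computation of the $p_{jk}$, which all three share, takes $O(n^2m)$ operations.

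## 5. Related work

Both ingredients of our estimator are known. For the one-coin model, the three-worker formula appears in Joglekar et al. (2013, Lemma 1). It is also the basis of the triangular estimator of Bonald & Combes (2017), who prove a perturbation bound that is linear in the input error. Step 2 is a bound of the same kind. Their algorithm takes the most strongly correlated pair of workers as its reference, a choice that colluding workers can control. Nested medians, and the reason why they tolerate almost one half of contamination (Step 3), are due to Siegel (1982) in the context of regression.

The closest estimator we know of is that of Chen et al. (2021), which builds on the triplet method of Fu et al. (2020). It takes a single median of the three-worker estimates over all reference pairs, and it is analyzed in a model where each source depends on at most one other source. A single median is not enough in our setting. Let $x$ be uniform on $[0,1]$ and $y=+1$. Take 12 workers that are always right and 8 adversaries that answer $-1$ exactly when $x<\frac14$, and let $\beta=0$. For an adversary $w_i$, the 66 reliable pairs give the correct value $t_{ijk}=\frac12$, and the other 105 pairs give $t_{ijk}=1$. The single median thus declares the adversary flawless.

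Ma & Olshevsky (2020) treat adversarial crowdsourcing as robust rank-one matrix completion, using an iteration that discards extreme values. Their method accommodates sparse task assignments, but its recovery guarantee concerns only the rows and columns of the non-adversarial workers.

We are not aware of an earlier proof of the theorem of Kleindessner & Awasthi (2018) other than their own. Identity (5) is their equation (2) in different variables. Our contribution is the observation that a repeated median of signed three-worker estimates makes the rest of their argument unnecessary.

## 6. Discussion

We have reduced the estimation of error probabilities under arbitrary adversaries to two facts: a geometric mean lies between its arguments, and a median lies in every interval that contains a majority. Kleindessner & Awasthi (2018) asked whether the gap between their sufficient number of tasks, of order $\rho^{-8}$, and the order $\rho^{-2}$ of the one-coin model is inherent. Corollary 2 shows that it is not.

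Like the original theorem, our result assumes an accurate agreement estimate for every pair of workers. It would be interesting to know for which sparse task assignments a similarly short argument exists.

## References

Blum, M., Floyd, R., Pratt, V., Rivest, R., and Tarjan, R. Time bounds for selection. *Journal of Computer and System Sciences*, 7(4):448–461, 1973.

Bonald, T. and Combes, R. A minimax optimal algorithm for crowdsourcing. In *Neural Information Processing Systems (NIPS)*, 2017. arXiv:1606.00226.

Chen, M. F., Cohen-Wang, B., Mussmann, S., Sala, F., and Ré, C. Comparing the value of labeled and unlabeled data in method-of-moments latent variable estimation. In *International Conference on Artificial Intelligence and Statistics (AISTATS)*, 2021. arXiv:2103.02761.

Dawid, A. and Skene, A. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28(1):20–28, 1979.

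Fu, D. Y., Chen, M. F., Sala, F., Hooper, S. M., Fatahalian, K., and Ré, C. Fast and three-rious: Speeding up weak supervision with triplet methods. In *International Conference on Machine Learning (ICML)*, 2020. arXiv:2002.11955.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Joglekar, M., Garcia-Molina, H., and Parameswaran, A. Evaluating the crowd with confidence. In *Knowledge Discovery and Data Mining (KDD)*, 2013. arXiv:1411.6562.

Kleindessner, M. and Awasthi, P. Crowdsourcing with arbitrary adversaries. In *International Conference on Machine Learning (ICML)*, PMLR 80:2708–2717, 2018.

Ma, Q. and Olshevsky, A. Adversarial crowdsourcing through robust rank-one matrix completion. In *Neural Information Processing Systems (NeurIPS)*, 2020. arXiv:2010.12181.

Siegel, A. F. Robust regression using repeated medians. *Biometrika*, 69(1):242–244, 1982.

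## Appendix

### A. Proof of Proposition 1

We adapt the rescaling used in the lower bound of Bonald & Combes (2017). Let $\lambda:=\sqrt{1+s}$. The conditions on $\beta$ give $s\le\frac12$ and $\lambda^2a^2=a^2+2\beta\le1$. Consider two crowds of one-coin workers with parameters

$$\theta=(1,a,\dots,a),\qquad\theta'=(1/\lambda,\lambda a,\dots,\lambda a).$$

All entries lie in $[a,1]$, so both crowds satisfy Assumption A with $L=[n]$.

By (5), the agreement probabilities involving $w_1$ are the same in the two crowds, and all others differ by $(\lambda^2-1)a^2/2=\beta$. The exact agreement probabilities of the first crowd therefore satisfy (1) for both. Since $\lambda(1+\lambda)\le2\lambda^2\le3$, the two values of $\varepsilon_1$ differ by

$$\frac12\Big(1-\frac1\lambda\Big)=\frac{s}{2\lambda(1+\lambda)}\ge\frac s6 .$$

On this common input, any estimator misses one of the two values by at least $s/12=\beta/(6a^2)$. $\square$
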